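# COMPATIBLE HIDDEN MARKOV PRIORS THAT FAIL TO MERGE WEAKLY

Claude

*Autonomous unpublished manuscript*

Lehrer and Smorodinsky (1996) showed that a belief compatible with the truth gives accurate forecasts outside a sparse set of periods. We show that the exceptional periods cannot be removed for standard priors on hidden Markov models with a finite alphabet and a fixed number $k\ge2$ of states. Suppose that the $k$ true states move by transitive permutations and have distinct, positive emission laws. Under the uniform prior, or any symmetric Dirichlet prior, on a model containing the truth, the number of large forecast errors up to time $n$ is almost surely of order $\log n$. Two different nondegenerate coins tossed alternately are an example. Moreover, *every* prior that gives the permutation rule probability zero fails to merge weakly for a residual set of emission laws. In particular, no absolutely continuous prior weakly merges to all members of the model.

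*Key words.* Merging of opinions, almost weak merging, hidden Markov models, false alarms.

**1. Introduction.** An agent watches outcomes generated by a measure $\mu$ and forecasts them by conditioning a belief $\tilde\mu$ on the past. If $\mu\ll\tilde\mu$, the forecasts become correct (Blackwell and Dubins 1962). When only the next outcome matters, this conclusion is called weak merging (Kalai and Lehrer 1994). Lehrer and Smorodinsky (1996) replaced absolute continuity by the requirement that the likelihood ratio of $\tilde\mu$ to $\mu$ decay subexponentially. They obtained almost weak merging, which permits errors on a set of periods of density zero. They also observed that for an unknown coin, a prior with full support yields weak merging.

How far does this stronger conclusion extend? The counterexamples that we know are built for the purpose. In Example 1 of Lehrer and Smorodinsky (1996), the dates of the errors are written into the belief. The same is true in Ryabko and Hutter (2007), where the likelihood ratio decays arbitrarily slowly. The stationary examples of B. Ryabko (1988) and of Al-Najjar and Shmaya (2014, Example 3.3) have infinitely many hidden states and infinitely many unknown parameters. One might therefore expect weak merging throughout a compact, finite-dimensional model with a smooth prior.

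We show that it already fails with two hidden states and two outcomes. Let two different coins be tossed alternately, and let the agent hold the uniform prior on two-state hidden Markov models. After $n$ tosses he has nearly identified both coins, but he still believes that the alternation slips at a rate of order $1/n$. A misleading run of outcomes can persuade him that it has just slipped, and he then forecasts with the wrong coin. Such false alarms occur at a rate comparable to the rate of slips that he expects, and $\sum 1/n$ diverges. Theorem 1 proves this for a class of processes that includes mixing ones, and finds the exact order of the number of errors.

Our main result, Theorem 2, shows that no other density can remove the problem. It applies to every prior that gives probability zero to the absence of slips. The prior may be singular, may concentrate arbitrarily fast on small slip rates, and may correlate those rates with the coins in any way.

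Al-Najjar and Shmaya (2014, Example 3.2) remarked that convergence of Bayesian forecasts is unclear even in a two-state model. Our failures occur on the boundary of the full model, outside the subfamily in their example, and we make no claim about interior parameters. Posterior consistency for hidden Markov models, studied by Gassiat and Rousseau (2014) and Vernet (2015), is a different matter. In Theorem 1 the posterior does find the parameter; the errors concern the current state.

Two ideas are borrowed. That a Bayesian who stops at a posterior threshold raises false alarms with a corresponding probability is basic to the change-point theory of Shiryaev (1963). The use of category against Bayesian procedures goes back to Freedman (1965). The main work here is to pass from false alarms under the agent's own belief to false alarms under one fixed true process, without any regularity of the prior.

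Section 2 states the results and §3 proves them. Section 4 relates them to the diffuseness condition of Lehrer and Smorodinsky, and shows that mass on the permutation rule can restore weak merging.

**2. Definitions and main results.** Fix a finite set $A$ of at least two outcomes and an integer $k\ge2$. The outcomes are $X_1,X_2,\dots$, and the information at time $n$ is $X_1,\dots,X_n$. For a word $w$, write $\mu(w)$ for the probability that the sequence begins with $w$. Let $d_n$ be the total variation distance between the conditional laws of $X_{n+1}$ under $\tilde\mu$ and under $\mu$. Put $d_n=1$ if the history has $\tilde\mu$-probability zero.

Time $n$ is an *$\varepsilon$-surprise* if $d_n>\varepsilon$. The belief *weakly merges* to $\mu$ if $d_n\to0$ $\mu$-a.s. It *almost weakly merges* if, $\mu$-a.s., the $\varepsilon$-surprises have density zero for each $\varepsilon>0$. Theorem 1 of Lehrer and Smorodinsky (1996) gives almost weak merging whenever
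$$\liminf_n\big(\tilde\mu(X_1\dots X_n)/\mu(X_1\dots X_n)\big)^{1/n}\ge1\qquad\mu\text{-a.s.}$$

DEFINITION 1. A *parameter* is a triple $\theta=(e,T,s)$. Here $e_1,\dots,e_k$ are probability vectors on $A$, $T_x$ is a $k\times k$ stochastic matrix for each $x\in A$, and $s$ is a state in $\{1,\dots,k\}$. Starting from $S_0=s$, draw $X_t$ from $e_{S_{t-1}}$ and then $S_t$ from $T_{X_t}(S_{t-1},\cdot)$. The law of the outcomes is $\mu_\theta$.

The set of all parameters is $\Theta$. The *classical model* $\Theta^{\rm cl}$ consists of those for which $T_x$ does not depend on $x$. A *prior* is a probability measure $F$ on $\Theta$, and its belief is $\tilde\mu=\int\mu_\theta\,dF$. Renaming the states does not change $\mu_\theta$.

DEFINITION 2. A *permutation rule* is a family $\sigma=(\sigma_x)_{x\in A}$ of permutations of the states that generates a transitive group. We identify it with the corresponding family of permutation matrices. It is *cyclic* if $\sigma_x$ does not depend on $x$.

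Let $\mathcal C$ be the set of $p=(p_1,\dots,p_k)$ in which the $p_j$ are distinct, strictly positive probability vectors on $A$. For $p\in\mathcal C$, write $\mu_{p,i}$ for the law with parameter $(p,\sigma,i)$. For $U\subset\mathcal C$, the *face* $\Theta_\sigma(U)$ consists of all renamings of parameters $(p,\sigma,s)$ with $p\in U$. Finally, with distance measured in total variation, put
$$\Delta(p)=\max_j\ \operatorname{dist}\big(p_j,\operatorname{conv}\{p_{j'}:j'\ne j\}\big)>0.$$

For two states, $\Delta(p)$ is the distance between the two emission laws.

DEFINITION 3. A prior is *balanced* if, given $(e,T)$, every initial state has conditional probability at least some fixed positive constant. It is *regular* on $\Theta$, or on $\Theta^{\rm cl}$, if for some $\alpha>0$ its density on that set lies between two positive multiples of the product of the entries of $e$ and $T$, each raised to the power $\alpha-1$. Densities refer to Lebesgue measure in $(e,T)$ and counting measure in $s$.

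The uniform prior is regular with $\alpha=1$. So is every density that is bounded above and away from zero.

THEOREM 1. *Let $F$ be regular on $\Theta$ and let $\sigma$ be any permutation rule, or let $F$ be regular on $\Theta^{\rm cl}$ and let $\sigma$ be cyclic. Let the truth be $\mu=\mu_{p,i}$, with any $p\in\mathcal C$ and any $i$.*

(i) *For some $C$, every word of length $n\ge2$ satisfies $\tilde\mu(w)\ge n^{-C}\mu(w)$. Hence $\tilde\mu$ almost weakly merges to $\mu$.*

(ii) *For every $0<\varepsilon<\Delta(p)$ there are $c,C>0$ such that, $\mu$-a.s., for all large $n$,*
$$c\log n\le\#\{t\le n:d_t>\varepsilon\}\le C\log n.$$

EXAMPLE 1. Let the tosses be independent, with probability of heads $0.01$ in odd periods and $0.99$ in even periods. Let the prior be uniform on the classical two-state model, which has four real parameters. Then, almost surely, there are infinitely many periods in which the agent assigns probability above $0.98$ to an outcome whose true probability is $0.01$.

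EXAMPLE 2. Periodicity is not essential. Let $A=\{0,1\}$ and $k=2$, let $\sigma_0$ be the identity, and let $\sigma_1$ exchange the states. The coin in use is determined by the parity of the number of ones so far. The state chain is irreducible and aperiodic, so the stationary version of this process is mixing. Theorem 1 applies to it under every regular prior on $\Theta$.

A set is *residual* if its complement is a countable union of nowhere dense sets.

THEOREM 2. *Let $F$ be any prior, $\sigma$ a permutation rule, and $U\subset\mathcal C$ an open set with $F(\Theta_\sigma(U))=0$. For every $p$ in a residual subset of $U$ there is an initial state $i$ such that*
$$\mu_{p,i}(d_n\to0)=0.$$
*If $F$ is balanced, this holds for every $i$. If for each $p\in U$ the support of $F$ contains a renaming of some $(p,\sigma,s)$, the conclusion strengthens to $\limsup d_n\ge\Delta(p)$, $\mu_{p,i}$-a.s.*

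COROLLARY 1. *No absolutely continuous prior on $\Theta$ or on $\Theta^{\rm cl}$ weakly merges to every member of its model. The same holds for any prior on either model under which all transition probabilities are almost surely positive.*

This follows by taking $\sigma$ cyclic and $U=\mathcal C$.

REMARK 1. Each $\mu_{p,i}$ is absolutely continuous with respect to the stationary law of $(p,\sigma)$. By the Blackwell–Dubins theorem, weak merging to that law implies weak merging to every $\mu_{p,i}$. Thus both theorems also give failures for stationary ergodic processes.

**3. Proofs.** Fix $\sigma$. We write $|\cdot|$ for the maximum norm on parameters, and $a=k(|A|-1)$ for the dimension of $\mathcal C$. The positive constants $c,C$ may change from line to line. We begin by disposing of parameters far from the truth.

LEMMA 1. *Let $p^\circ\in\mathcal C$, and let $K\subset\Theta$ be compact and contain no renaming of any $(p^\circ,\sigma,s)$. Then, uniformly for $p$ in a neighborhood of $p^\circ$ and all $i$,*
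$$\sum_{|w|=n}\Big(\mu_{p,i}(w)\max_{\theta\in K}\mu_\theta(w)\Big)^{1/2}\le Ce^{-cn}.$$

PROOF. Write $\mu_j=\mu_{p^\circ,j}$. Permutations keep distinct states distinct, and distinct states have different emission laws. Hence the Hellinger affinity of $\mu_j$ and $\mu_{j'}$ on words of length $n$ decays exponentially for $j\ne j'$. So $\mu_1,\dots,\mu_k$ are mutually singular.

Fix $(e,T)$ occurring in $K$, and let $\nu_s$ be its law from state $s$. We claim that every $\nu_s$ is singular to every $\mu_j$. Otherwise, comparing limiting frequencies of words shows that some recurrent class $R$ of $(e,T)$ has the same stationary outcome law $\bar\mu$ as $(p^\circ,\sigma)$.

Under $\bar\mu$, the law of the future given any word then lies in $\operatorname{conv}\{\nu_s:s\in R\}$. In the representation $(p^\circ,\sigma)$, mutual singularity implies that the outcomes asymptotically reveal the initial state, and hence the current one. Every state recurs, so every $\mu_j$ is a limit of these conditional laws and belongs to the convex hull.

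Mutually singular measures cannot share a component. Therefore $R$ has $k$ states and, after renaming, $\nu_j=\mu_j$ for all $j$. Comparing first outcomes gives $e=p^\circ$. Comparing the subsequent laws gives $\sum_{j'}T_x(j,j')\mu_{j'}=\mu_{\sigma_xj}$, so $T=\sigma$. This contradiction proves the claim.

For $z\ge0$, let $M_x(j,j')=e_j(x)T_x(j,j')+z$, let $M_w$ be the product of these matrices along $w$, and set
$$H_n(z)=\sum_{j,s}\sum_{|w|=n}\big(\mu_j(w)(M_w\mathbf 1)_s\big)^{1/2}.$$
Subadditivity of the square root gives $H_{m+n}\le H_mH_n$. The claim gives $H_n(0)\to0$. Thus $H_m(z)<1$ for some $m$ and some $z>0$, and $H_n(z)$ decays exponentially.

These matrices dominate those of all nearby parameters, so a finite cover of $K$ proves the bound at $p^\circ$. It extends to a neighborhood because $\mu_{p,i}(w)\le(1+C|p-p^\circ|)^n\mu_i(w)$. □

*The local setting.* Fix $p^\circ\in\mathcal C$ and $0<\varepsilon<\Delta(p^\circ)$, and let $2\kappa$ be the smallest entry of $p^\circ$. A *slip* is a transition with $S_t\ne\sigma_{X_t}S_{t-1}$. Define
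$$\eta=\eta(\theta)=\max\{T_x(j,j'):j'\ne\sigma_xj\},\qquad \Theta_\delta=\{\theta:|e-p^\circ|\le\delta,\ \eta\le\delta\}.$$

The number $\delta$ will satisfy finitely many smallness conditions. To begin with, require that $\delta\le\kappa$, that $k\delta\le1/2$, that the closed $\delta$-ball around $p^\circ$ lie in $\mathcal C$, and that the renamed copies of $\Theta_\delta$ be disjoint.

For $j\ne j'$ put
$$g(j,j',x)=\max_{\theta\in\Theta_\delta}\frac{e_{j'}(x)}{e_j(x)T_x(j,\sigma_xj)}.$$
By the strict Hölder inequality there is $\rho<1$ such that, for all small $\delta$, all $|p-p^\circ|\le\delta$ and all $j\ne j'$,
$$\sum_xp_j(x)g(j,j',x)^{3/4}\le\rho,\qquad \sum_xp_j(x)\Big(\frac{p^\circ_{j'}(x)}{p^\circ_j(x)}\Big)^{1/2}\le\rho.\tag{1}$$

Move the mass of $F$ from each renamed copy of $\Theta_\delta$ to $\Theta_\delta$ by renaming. This does not change $\tilde\mu$. Call a parameter *remote* if it belongs to none of the copies. Now $F$ is carried by $\Theta_\delta$ and the remote parameters. Let $O$ be an open ball around $p^\circ$, of radius at most $\delta/2$, on which Lemma 1 holds for the closure of the remote set.

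Given an initial state $i$ and a word $w=x_1\dots x_n$, define the *reference path* by $i_0=i$ and $i_t=\sigma_{x_t}i_{t-1}$. Let $N(j,x)$ count the times $t\le n$ with $i_{t-1}=j$ and $x_t=x$. Put
$$N(j)=\sum_xN(j,x),\qquad \hat p_j(x)=\frac{N(j,x)}{N(j)},\qquad \hat\mu(w)=\prod_{j,x}\hat p_j(x)^{N(j,x)}.$$
Thus $\hat\mu(w)\ge\mu_{p,i}(w)$ for every $p$.

Let $Q_\theta(w)$ be the probability that $(e,T)$, started at $i$, emits $w$ and follows the reference path. Let $Q'_\theta(w)$ be the sum of the corresponding probabilities over all other state paths, from all initial states. Then $\mu_\theta\le Q_\theta+Q'_\theta$, and $\mu_\theta\ge Q_\theta$ if $s=i$. Finally, put $D=|e-\hat p|^2+\eta$ on $\Theta_\delta$, and $D=1$ for remote parameters.

LEMMA 2. *Let $\delta$ be small. For $p\in O$, every $i$ and all large $n$, there is a set $G_n(p,i)$ of words of length $n$, with $\mu_{p,i}$-probability at least $1-Cn^{-1/16}$, on which*
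$$\min_jN(j)\ge cn,\qquad |\hat p-p|^2\le C(\log n)/n,\tag{2}$$
$$e^{-CnD}\hat\mu(w)\le Q_\theta(w)\le e^{-cnD}\hat\mu(w)\qquad(\theta\in\Theta_\delta),\tag{3}$$
$$Q'_\theta(w)\le n^{-1/12}Q_\theta(w)\qquad(\theta\in\Theta_\delta,\ \eta\le n^{-3/4}),\tag{4}$$
$$\mu_\theta(w)\le Cn\,e^{-cnD}\hat\mu(w)\qquad(\theta\in\Theta_\delta\text{ or remote}).\tag{5}$$
*The constants and the threshold for $n$ are uniform in $p\in O$.*

PROOF. In any block of $k$ steps, a given state is visited with conditional probability at least $\kappa^k$. Also, $N(j,x)-N(j)p_j(x)$ is a martingale with bounded increments. Azuma's inequality gives (2) outside a set of probability $C/n$. On this event all $N(j,x)\ge cn$. Now
$$\frac{Q_\theta(w)}{\hat\mu(w)}=\exp\Big(-\sum_jN(j)\,{\rm KL}(\hat p_j\|e_j)\Big)\prod_{j,x}T_x(j,\sigma_xj)^{N(j,x)}.$$
Each divergence is comparable to $|\hat p_j-e_j|^2$. Every $T_x(j,\sigma_xj)$ is at least $1-k\eta$, and one of them is at most $1-\eta$. This gives (3), with constants independent of $\delta$.

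Give a state path $(s_t)$ the following weight: a factor $2\eta$ for each slip, and a factor $g(i_{t-1},s_{t-1},x_t)$ for each step with $s_{t-1}\ne i_{t-1}$. Let $Y(\eta)$ be the total weight of all paths other than the reference path. It increases with $\eta$, and $Q'_\theta/Q_\theta\le Y(\eta(\theta))$ on $\Theta_\delta$.

Put $u=(2\eta)^{3/4}$. Let $\phi_t$ be the $\mu_{p,i}$-expectation of the sum of the $3/4$ powers of the weights of the paths of length $t$ that end at $i_t$. Define $\chi_t$ likewise for paths that end elsewhere. Then $\phi_0=1$, $\chi_0=k-1$, and (1) gives
$$\phi_{t+1}\le\phi_t+u\chi_t,\qquad \chi_{t+1}\le ku\phi_t+\rho'\chi_t.$$
Here $\rho'=(1+\rho)/2$, and $\delta$ is small enough that $\rho(1+ku)\le\rho'$.

With $v=u/(1-\rho')$ we obtain
$$\phi_{t+1}+v\chi_{t+1}\le(1+kuv)(\phi_t+v\chi_t).$$
Thus $\phi_t\le(1+kv)e^{kuvn}$ for $t\le n$, and $\chi_n\le k\rho'^n+kv\max_{t\le n}\phi_t$. Since the reference path has weight one,
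$$E\,Y(\eta)^{3/4}\le\phi_n+\chi_n-1\le(1+Cu)e^{Cnu^2}-1+k\rho'^n,$$
where $C$ is independent of $\delta$.

At $\eta=n^{-3/4}$ the right side is $O(n^{-1/8})$. Markov's inequality gives (4) outside a set of probability $Cn^{-1/16}$.

Next apply Markov's inequality at the $O(\log n)$ values $\delta2^{-\ell}\ge n^{-3/4}$. Outside a set of probability $Cn^{-3/4}\log n$, it gives $Y(\eta)\le n\exp(Cn\eta^{3/2})$ for all $\eta\in[n^{-3/4},\delta]$. As $\eta^{3/2}\le\sqrt\delta\,D$, this and (3), (4) imply (5) on $\Theta_\delta$ when $\delta$ is small. For remote parameters, (5) follows from Lemma 1 and Markov's inequality. □

From now on assume $F(\Theta_\delta)>0$, so that every word has positive probability. Let $\mathbb P$ be the joint law of the parameter, the states and the outcomes under $F$. For a small number $\beta>0$, call time $t$ an *alarm* if
$$\mathbb P(\theta\in\Theta_\delta,\ S_t\ne i_t\mid X_1,\dots,X_t)\ge1-\beta.$$
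Alarms depend on the outcomes and on $i$, but not on the true $p\in O$.

LEMMA 3. *Let $\beta$ and $\delta$ be small. Under $\mu_{p,i}$ with $p\in O$, an alarm at time $t$ is followed, with conditional probability at least $\kappa^k$, by an $\varepsilon$-surprise in $[t,t+k]$.*

PROOF. Let $j^*$ attain the maximum defining $\Delta(p^\circ)$. Some word of length less than $k$ leads from $i_t$ to $j^*$, and it has probability at least $\kappa^k$. After this word, the posterior probability that $\theta\notin\Theta_\delta$, or that $S_t=i_t$, or that a slip occurred during the word, is at most
$$\frac{\beta+k^2\delta}{(1-\beta)(\kappa/2)^k}.$$
In every other case the current state differs from $j^*$. The forecast is therefore within $C(\beta+\delta)$ of $\operatorname{conv}\{p^\circ_j:j\ne j^*\}$, whereas the true law is $p_{j^*}$. □

We now fix $\beta$ and $\delta$. The next lemma says that an agent who expects rare slips has a fixed chance of announcing one too early. Its constants do not depend on $F$.

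LEMMA 4. *There are $c_0,\gamma>0$, with $\gamma\le\min(c_0/4,\beta/2)$, for which the following holds. Suppose that the posterior at time $n$ gives probability at least $1-\gamma$ to $\{\theta\in\Theta_\delta,\ 0<\eta\le\gamma\}$, and at least $\beta/2$ to $\{\theta\in\Theta_\delta,\ S_n=i_n\}$. Then, with conditional $\mathbb P$-probability at least $c_0$, there is an alarm at some $t\ge n$ such that $S_u=i_u$ for all $n\le u\le t$.*

PROOF. Shift time so that $n=0$, and let $\zeta$ be the first time with $S_t\ne i_t$. We first construct a detector for $\zeta$ that works for all small slip rates at once. For $u<t$ and $j\ne i_u$, put
$$\Lambda(u,t,j)=\frac{\mu_{p^\circ,j}(X_{u+1}\dots X_t)}{\mu_{p^\circ,i_u}(X_{u+1}\dots X_t)}.$$
Let $\xi$ be the first $t$ at which some $\Lambda(u,t,j)$ is at least $(u+1/\gamma)^4$. This is a stopping time of the outcomes.

Condition on $\theta\in\Theta_\delta$ with $0<\eta\le\gamma$. By (1), the expectation of $\Lambda(u,t,j)^{1/2}$ on $\{t<\zeta\}$ is at most $\rho^{t-u}$. Hence $\xi<\zeta$ has probability at most
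$$k\sum_{u<t}\rho^{t-u}(u+1/\gamma)^{-2}\le C\gamma.$$

Every block of $k$ steps contains a slip with conditional probability at least $c\eta$. Thus
$$E\zeta\le C/\eta,\tag{6}$$
and $\zeta\le\eta^{-2}$ except with probability $C\eta$.

Let $m=\lceil\eta^{-1/2}\rceil$. There is no slip in $(\zeta,\zeta+m]$, except with probability $C\sqrt\eta$. On this event the state stays off the reference path, and by (1) the expectation of $\Lambda(\zeta,\zeta+m,S_\zeta)^{-1/2}$ over the event is at most $\rho^m$. So this likelihood ratio exceeds $(2\eta^{-2})^4$, except with a further probability $4\eta^{-4}\rho^m\le C\sqrt\eta$. In that case $\xi\le\zeta+m$, because $\zeta+1/\gamma\le2\eta^{-2}$.

Averaging over the posterior, we find that
$$\mathcal E=\{\theta\in\Theta_\delta,\ \zeta\le\xi<\infty,\ S_t\ne i_t\text{ for }\zeta\le t\le\xi\}$$
has probability at least $1-C\sqrt\gamma$.

Let $V_t$ be the posterior probability at time $t$ of $\{\theta\in\Theta_\delta,\ S_t=i_t\}$, and let $\tau$ be the first time with $V_t<\beta/2$. We have $V_0\ge\beta/2$ and $V_{t+1}\ge\kappa V_t/2$. Therefore $V_\tau\ge\kappa\beta/4$ on $\{\tau<\infty\}$.

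Moreover, $E(V_\xi;\xi<\infty)\le\mathbb P(\mathcal E^c)$. Hence $\tau\le\xi<\infty$ except with probability $C\sqrt\gamma/\beta$. The posterior probability of $\theta\notin\Theta_\delta$ is a martingale starting at no more than $\gamma$. Except with probability $2\gamma/\beta$ it never exceeds $\beta/2$, and then $\tau$ is an alarm. Finally,
$$\mathbb P(\tau<\infty,\ S_\tau=i_\tau)\ge E(V_\tau;\tau<\infty)\ge\frac{\kappa\beta}{4}\,\mathbb P(\tau<\infty).$$

On $\mathcal E\cap\{\tau\le\xi\}$, the equality $S_\tau=i_\tau$ forces $\tau<\zeta$. The required event thus has probability at least $\kappa\beta/4-C\sqrt\gamma/\beta$. Take $c_0=\kappa\beta/8$ and $\gamma$ small. □

To transfer this conclusion to the true measure, define
$$B(p,y,L)=\Big\{\theta\in\Theta_\delta:\ |e-p|^2\le\frac Ly,\quad \frac1{Ly}\le\eta\le\frac Ly\Big\}.$$

LEMMA 5. *For each $L\ge1$ there are $J,c_1>0$ with the following property. Let $p\in O$ and $y\ge L/\gamma$. If the posterior at time $n$ gives $B(p,y,L)$ probability at least $1-\gamma$, then an alarm occurs in $[n,n+Jy]$ with conditional $\mu_{p,i}$-probability at least $c_1$.*

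PROOF. Either $n$ is itself an alarm, or Lemma 4 applies. In the latter case use (6) to choose $J$ so that, for every parameter in $B(p,y,L)$, the state leaves the reference path within $Jy$ steps except with probability $c_0/4$.

Let $E$ be the set of continuations that produce an alarm within $Jy$ steps. Since $\gamma\le c_0/4$, some $\theta\in B(p,y,L)$ has probability at least $c_0/2$ of producing such an alarm while following the reference path. The probability of emitting a word along that path is at most its $\mu_{e,i_n}$-probability. Thus $\mu_{e,i_n}(E)\ge c_0/2$. By the Cauchy–Schwarz inequality,
$$\mu_{e,i_n}(E)^2\le\mu_{p,i_n}(E)\,(1+C|e-p|^2)^{Jy}\le\mu_{p,i_n}(E)\,e^{CJL}.\qquad□$$

PROOF OF THEOREM 1. Consider the parameters with initial state $i$ whose entries are at least $1-1/n$ times those of $(p,\sigma)$. They form a copy of the parameter polytope scaled by $1/n$, and regularity gives them mass at least $n^{-C}$. Each satisfies $\mu_\theta(w)\ge(1-1/n)^{2n}\mu(w)\ge\mu(w)/16$. This proves (i).

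The upper bound in (ii) is a standard consequence. Let $Z_n=\tilde\mu(X_1\dots X_n)/\mu(X_1\dots X_n)$. The Hellinger affinity of the two forecasts at time $t$ is at most $e^{-d_t^2/2}$. Hence
$$Z_n^{1/2}\exp\Big(\tfrac12\sum_{t<n}d_t^2\Big)$$
is a nonnegative $\mu$-supermartingale, and is a.s. bounded. By (i), $\sum_{t<n}d_t^2\le C\log n+O(1)$ a.s.

For the lower bound, use the local setting with $p^\circ=p$. Let $b>0$ be $\alpha$ times the number of slip entries in the model. Regularity gives, uniformly for $p'\in O$, $0<r,z\le\delta/2$ and all states $j$,
$$F\{\theta\in\Theta_\delta:\ |e-p'|\le r,\ \eta\le z,\ s=j\}\asymp r^az^b.\tag{7}$$

Let $w\in G_n(p,i)$. By (3) and (7), the parameters with $s=i$ and $D\le1/n$ show that $\tilde\mu(w)\ge cn^{-a/2-b}\hat\mu(w)$. By (5), the parameters with $D>n^{-3/4}$ contribute at most $Cne^{-cn^{1/4}}\hat\mu(w)$. All others satisfy $\mu_\theta(w)\le2e^{-cnD}\hat\mu(w)$, by (3) and (4). Summing over the shells $m\le nD<m+1$ gives
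$$\tilde\mu(w)\asymp n^{-a/2-b}\hat\mu(w).\tag{8}$$

The same sum shows that the posterior probability of $D>L_1/n$ is at most $\gamma/2$, for a large constant $L_1$ and all large $n$. By (7), the posterior probability of $\{D\le L_1/n,\ \eta<1/(Ln)\}$ is at most $CL_1^{a/2}L^{-b}$. Consequently, for every $L_0$ there is $L$ such that, for large $n$, the conditions
$$w\in G_n(p,i),\qquad |\hat p-p|\le L_0/\sqrt n\tag{9}$$
imply that $B(p,n,L)$ has posterior probability at least $1-\gamma$.

We check that (9) holds at a positive fraction of the times $n=2^\ell$. Its first condition holds eventually, by Borel–Cantelli. For fixed $j,x$, let $M_\ell$ be the value of $2^{-\ell/2}(N(j,x)-N(j)p_j(x))$ at time $2^\ell$. Then
$$M_{\ell+1}=M_\ell/\sqrt2+R_{\ell+1},$$
where $R_{\ell+1}$ has conditional second moment at most one. The martingale strong law gives $\limsup m^{-1}\sum_{\ell\le m}|R_\ell|\le1$, and hence $\limsup m^{-1}\sum_{\ell\le m}|M_\ell|\le4$. In view of (2), a large constant $L_0$ makes (9) hold for at least half of the $\ell\le m$, for all large $m$, a.s.

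For each large $\ell$ satisfying (9), Lemmas 5 and 3 give conditional probability at least $c_1\kappa^k$ of an $\varepsilon$-surprise in the window $[2^\ell,(J+1)2^\ell+k]$. Choose an integer $m_0$ with $2^{m_0}>J+2$. For large $\ell$, windows whose indices are congruent modulo $m_0$ are disjoint.

Apply the martingale strong law in each residue class. Almost surely, for large $m$, at least $cm$ of the first $m$ windows contain a surprise. Each large time belongs to at most $m_0$ windows, so the lower bound follows. □

PROOF OF THEOREM 2. Let $I$ be the set of all states or, if $F$ is balanced, any single state. In both cases there is $c_2>0$ with the following property: for any nonnegative function of $(e,T)$, some $i\in I$ accounts for at least a fraction $c_2$ of its $F$-integral. This remains true after the renaming made in the local setting. We shall find the required initial state in $I$.

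*Step 1: reduction to a ball with few alarms.* Let $U_0$ consist of the $p\in U$ for which the support of $F$ contains a renaming of some $(p,\sigma,s)$. If $p\in U\setminus U_0$, Lemma 1 and Borel–Cantelli show that the likelihood ratio of $\tilde\mu$ to $\mu_{p,i}$ a.s. decays exponentially. Since the entries of $p$ are positive, $d_n\to0$ would make the one-step ratios tend to one. Thus $\mu_{p,i}(d_n\to0)=0$ for every $i$.

The set $U_0$ is closed in $U$, so its boundary is nowhere dense. Take $p^\circ$ in its interior and a rational $0<\varepsilon<\Delta(p^\circ)$. Use the local setting, with the closed $\delta$-ball inside $U_0$. Then $F(\Theta_\delta)>0$ and
$$F\{\theta\in\Theta_\delta:\eta=0\}=0.\tag{10}$$

We shall show that for a residual set of $p\in O$ there is $i\in I$ with infinitely many alarms, $\mu_{p,i}$-a.s. This suffices. Indeed, Lemma 3 and the conditional Borel–Cantelli lemma then give infinitely many $\varepsilon$-surprises. For each rational $\varepsilon$, countably many balls $O$ cover the relevant $p^\circ$. As $\varepsilon$ increases to $\Delta(p)$, some $i\in I$ is selected infinitely often.

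Let $\gamma_0>0$ be a small constant, specified below in terms of the local setting and $c_2$. Suppose that for every $i\in I$ there are only finitely many alarms with positive $\mu_{p,i}$-probability. By Lévy's zero–one law there are words $v_i$ such that
$$\mu_{p,i}(\text{an alarm at some time }t\ge|v_i|\ \mid v_i)\le\gamma_0\qquad(i\in I).\tag{11}$$

The event in (11) is a union of cylinders that does not depend on $p$. Its probability is therefore lower semicontinuous in $p$, and for fixed words (11) defines a closed subset of $O$. There are countably many choices of words, so it is enough to show that this subset has empty interior.

Suppose instead that (11) holds on a ball $|p-q|\le4r_0$ contained in $O$. Shrinking the ball, assume that $\pi_i\le\mu_{p,i}(v_i)\le2\pi_i$ on it, for positive constants $\pi_i$. Define
$$f(y,r)=F\{\theta\in\Theta_\delta:|e-q|\le r,\ \eta\le1/y\},\qquad \psi(y,r)=\log\frac{y}{f(y,r)}.$$
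Since $q\in U_0$, we have $f(y,r)>0$ for all $y,r>0$.

*Step 2: the prior cannot be very thin near the face.* We claim that there are a constant $C_1>1$ and an integer $L>C_1^{10}$, independent of the ball and of the words, such that the following holds. If $\gamma_0<c_1/2$, with $c_1$ given by Lemma 5 for this $L$, then
$$\psi\big(Ly,\ r+\sqrt{L/y}\big)<C_1\psi(y,r)\tag{12}$$
for all large $y$ and all $r\in[r_0,2r_0]$.

Suppose that (12) fails. Write $\psi=\psi(y,r)\ge\log y$ and take $n=\lceil y\psi\rceil$, so that $\log n\le3\psi$. Cover the ball of radius $r$ around $q$ by $Cy^{a/2}$ balls of radius $y^{-1/2}$ centered in it. For some center $p$ and some $i\in I$,
$$F\{\theta\in\Theta_\delta:\ s=i,\ |e-p|^2\le1/y,\ \eta\le1/y\}\ge e^{-C\psi}.$$

Let $w\in G_n(p,i)$. By (2), $|\hat p-p|^2\le C/y$, so these parameters have $D\le C/y$. By (3), $\tilde\mu(w)\ge e^{-C\psi}\hat\mu(w)$. It follows from (5) that, for a large constant $C_2$, the posterior probability of $D>C_2/y$ is at most $e^{-\psi}$.

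If $L$ is large, every parameter with $D\le C_2/y$ satisfies $|e-p|^2\le L/y$ and $\eta\le L/y$. Among these, the parameters with $\eta<1/(Ly)$ have prior mass at most
$$f\big(Ly,\ r+\sqrt{L/y}\big)\le Le^{(1-C_1)\psi},$$
because (12) fails. By (5), their posterior mass is at most $CnLe^{(1-C_1+C)\psi}$. Choose $C_1$, independently of $L$, to make this at most $Le^{-\psi}$, and then choose $L$.

Thus $B(p,y,L)$ has posterior probability at least $1-(L+1)/y$, which exceeds $1-\gamma$ for large $y$. Also $n\ge|v_i|$ and $\mu_{p,i}(G_n(p,i)\mid v_i)\ge1/2$ for large $y$. Lemma 5 makes the probability in (11) at least $c_1/2$, a contradiction. This proves (12).

Iterate (12), starting from $r_0$ and a large integer $y_0$. The increments of the radius form a geometric series, whose sum is less than $r_0$ if $y_0$ is large. Hence $\psi(L^\ell y_0,2r_0)\le C_1^\ell\psi(y_0,r_0)$. Since $L>C_1^{10}$, there are arbitrarily large integers $n$ with
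$$f(n,2r_0)\ge e^{-n^{1/10}}.\tag{13}$$
In the rest of the proof, $n$ tends to infinity through these integers.

*Step 3: the remaining priors produce too many false alarms.* We first describe the outcomes in the absence of slips, by Doob's transform. For $\theta\in\Theta_\delta$, consider the irreducible matrix with entries
$$\sum_{x:\,\sigma_xj=j'}e_j(x)T_x(j,j').$$
Let $\lambda_\theta$ be its Perron eigenvalue, and $h$ its positive right eigenvector, normalized to have maximum one.

The row sums lie in $[1-k\eta,1]$, and so does $\lambda_\theta$. The nonzero entries are at least $\kappa/2$. Thus the eigenvector equation gives $1-h(j')\le C(\eta+1-h(j))$ along every edge $j\to j'$. Starting from a maximizing state, we obtain $h\ge1-C\eta$. The probability vectors
$$p^\theta_j(x)=\frac{e_j(x)T_x(j,\sigma_xj)h(\sigma_xj)}{\lambda_\theta h(j)}$$
therefore satisfy $|p^\theta-e|\le C\eta$ for small $\eta$. The factors $h$ telescope along the reference path. For small $\eta$ and words of every length, this gives
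$$\tfrac12\lambda_\theta^{|w|}\mu_{p^\theta,i}(w)\le Q_\theta(w)\le2\lambda_\theta^{|w|}\mu_{p^\theta,i}(w).\tag{14}$$

Define
$$\Gamma(r)=\{\theta\in\Theta_\delta:|e-q|\le r,\ \eta\le n^{-3/4}\},\qquad m(r)=\int_{\Gamma(r)}\lambda_\theta^n\,dF.$$
By (13), $m(2r_0)\ge ce^{-n^{1/10}}$, while $m(r)\le1$ for all $r$. Put $z=n^{-1/8}$. The interval $[2r_0,3r_0]$ contains about $r_0n^{1/8}/2$ steps of length $2z$, and $m$ cannot double at each of them. So there is $r$ in this interval with
$$m(r+2z)\le2m(r).$$

Write $m=m(r)$ and $\Gamma=\Gamma(r+2z)$. Choose $i\in I$ that accounts for at least $c_2m$ of the integral defining $m$.

Let $W$ be the set of words of length $n$ that begin with $v_i$ and belong to $G_n(p,i)$ for some $p$ with $|p-q|\le r+z/2$. We also write $W$ for the event that the outcomes begin with such a word. Let
$$R=\{\theta\in\Gamma,\ S_t=i_t\text{ for }0\le t\le n\}.$$
For $\theta\in\Gamma(r)$ and large $n$, Lemma 2 gives $\mu_{p^\theta,i}(W)\ge\pi_i/2$. By (14),
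$$\mathbb P(W\cap R)\ge c_2\pi_im/4.\tag{15}$$

We next show that
$$\mathbb P(W\setminus R)=o(m).\tag{16}$$
For $w\in W$, (2) gives $|\hat p-q|\le r+z$. Every parameter outside $\Gamma$ thus has $D\ge n^{-3/4}$. There are at most $(n+1)^{k|A|}$ arrays of counts, and $\hat\mu$ sums to at most one over the words with a given array. By (5), the parameters outside $\Gamma$ contribute at most
$$Cn(n+1)^{k|A|}e^{-cn^{1/4}}=o(m).$$
By (4) and (14), the parameters in $\Gamma$ contribute, along paths other than the reference path, at most $4n^{-1/12}m$. This proves (16).

By (16) and Markov's inequality, the words of $W$ at which $R$ has posterior probability below $1-\gamma$ have total probability $o(m)$. At all other words of $W$, Lemma 4 applies; this is where (10) is used.

Let $E$ be the event that $\theta\in\Gamma$, that the outcomes begin with $v_i$, and that there is an alarm at some $t\ge n$ with $S_u=i_u$ for all $0\le u\le t$. Lemma 4, (15) and (16) give
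$$\mathbb P(E)\ge c_0c_2\pi_im/4-o(m).$$

On the other hand, fix $\theta\in\Gamma$. Sum (14) over the words that begin with $v_i$ and end at the first alarm at or after time $n$. Since $|p^\theta-q|\le4r_0$, (11) bounds this sum by $4\pi_i\gamma_0\lambda_\theta^n$. Integration over $\Gamma$ yields
$$\mathbb P(E)\le8\pi_i\gamma_0m.$$
The two bounds are incompatible if $\gamma_0<c_0c_2/32$. Taking $\gamma_0<\min(c_1/2,\ c_0c_2/32)$ completes the proof. □

**4. A grain on the face.** In Example 2 of Lehrer and Smorodinsky (1996), the $\varepsilon$-neighborhood of $\theta$ consists of the parameters whose one-step probabilities, divided by those of $\mu_\theta$, are $\mu_\theta$-a.s. eventually within $\varepsilon$ of one. A prior that charges all these neighborhoods almost weakly merges to $\mu_\theta$. For permutation processes, this sufficient condition for almost weak merging is *necessary* for weak merging on an open set.

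COROLLARY 2. *Let $F$ be balanced, fix $\sigma$ and $i$, and suppose that $\tilde\mu$ weakly merges to $\mu_{p,i}$ for every $p$ in an open set $U\subset\mathcal C$. Then $F$ gives positive probability to every $\varepsilon$-neighborhood of $(p,\sigma,i)$, for every $p\in U$.*

PROOF. Let $U'\subset U$ be a small ball around $p$. Theorem 2 implies that $F(\Theta_\sigma(U'))>0$. Since $F$ is balanced, the renamings of the parameters $(p',\sigma,i)$ with $p'\in U'$ have positive probability. Their one-step probability ratios are $p'_{i_n}(x)/p_{i_n}(x)$, which are uniformly within $\varepsilon$ of one when $U'$ is small. □

The assumption in Theorem 2 that the face is null cannot be dropped. An arbitrarily small grain on the face can remove all but finitely many of the surprises in Theorem 1.

PROPOSITION 1. *Let $F_1$ and $\sigma$ satisfy the assumptions of Theorem 1. Fix $i$, and let $F_0$ be the uniform distribution on $\{(p,\sigma,i):p\in\mathcal C\}$. For $0\le\lambda\le1$ and any $p\in\mathcal C$, the prior $\lambda F_0+(1-\lambda)F_1$ weakly merges to $\mu_{p,i}$ if and only if $\lambda>0$.*

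PROOF. The case $\lambda=0$ is Theorem 1. Under $F_0$ the forecast is Laplace's rule, applied separately in each reference state, and its error tends to zero a.s. It remains to show that the posterior weight of $F_1$ tends to zero when $\lambda>0$.

Let $Z^0_t$ and $Z^1_t$ be the likelihood ratios of the two beliefs to $\mu_{p,i}$. Integrating over $|e-\hat p|\le t^{-1/2}$ gives $Z^0_t\ge ct^{-a/2}$ for all large $t$, a.s.

At the times $n=2^\ell$, Azuma's inequality and Borel–Cantelli give $n|\hat p-p|^2\le C\log\ell$ eventually. Hence $\hat\mu(w)/\mu_{p,i}(w)\le\ell^C$, and (8) gives $Z^1_n\le C\ell^Cn^{-a/2-b}$ eventually. Since $Z^1$ is a nonnegative martingale,
$$\mu_{p,i}\Big(\sup_{t\ge2^\ell}Z^1_t>\ell^2Z^1_{2^\ell}\Big)\le\ell^{-2}.$$
Another application of Borel–Cantelli yields $Z^1_t/Z^0_t\le C(\log t)^Ct^{-b}\to0$ a.s. □
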